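# Distributions That Are Hard to Expectation-Linearize

Claude

*Autonomous unpublished manuscript*

## Abstract

A dropout network defines two predictors: the average over its sub-networks, and the single weight-scaled network used at test time. Ma et al. (2017) proposed forcing the two to agree, called this expectation-linearization, and asked whether there is a class of distributions on which it is provably costly. We show that such classes exist at every depth and every dropout rate. On each distribution in our class, a polynomial-size dropout ensemble has small log-loss. Every network of the same depth whose inference gap is below a fixed constant does essentially no better than a coin flip, even with superpolynomial size and unrestricted weights. Under uniform label noise, the likelihood gap comes arbitrarily close to the mutual information between input and label, which is its largest possible value. The lower bound also rules out distilling the ensemble into a single network of the same depth and polynomial size. A companion result separates the two predictors in classification error. Finally, we show that the obstruction is one of depth: with two more layers, every dropout network on bounded inputs can be expectation-linearized with a linear increase in size and almost no loss of likelihood.

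## 1 Introduction

Dropout (Hinton et al., 2012; Srivastava et al., 2014) trains a deep network while deleting its units at random. It is usually explained as a way of fitting exponentially many sub-networks that share their parameters. The average of these sub-networks is expensive to compute, so predictions are made with one network whose weights have been rescaled. The ensemble explanation therefore rests on a premise: a single network of the same shape can do what the ensemble does.

There is a good deal of support for this premise. Baldi & Sadowski (2014) analyzed how weight scaling approximates the ensemble in logistic networks, and Warde-Farley et al. (2014) found it accurate in experiments with rectified networks. Ma et al. (2017) named the discrepancy the *inference gap* and proposed to penalize it during training, a procedure they called *expectation-linearization*. Fraternal dropout (Żołna et al., 2018) and R-Drop (Liang et al., 2021) use related penalties. In approximation theory, Foong et al. (2020) and Manita et al. (2022) proved that dropout networks are universal, and Yao (2026) obtained Sobolev rates under edge dropout. Manita et al. also showed that a sufficiently large network can approximate a target in the random and the weight-scaled mode at once.

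These results leave open how much accuracy must be given up to close the gap within a given architecture. Ma et al. (2017, §5.3) bounded this *likelihood gap* from above in two special cases, following the analysis of self-normalization by Andreas et al. (2015). They posed as an open problem the existence of a class of conditional distributions all of whose members are hard to expectation-linearize. Exhibiting one network with a large inference gap does not answer the question, because other weights might fit equally well without a gap. A lower bound has to hold for every choice of weights.

In this work we solve the problem. We first construct inputs that a polynomial-size dropout ensemble can decode, but on which a single network of the same depth behaves like a low-degree polynomial (§3). We then prove our main result, Theorem 4 (§4). At every depth there is a classifier whose noisy versions are fitted well by a dropout ensemble of size $N$, while expectation-linearization at size $N^{c\log N}$ loses essentially all predictive power. A second distribution gives Monte Carlo dropout vanishing classification error and leaves every single network of that depth and size at chance. Lastly, we show that two additional layers remove the difficulty on every bounded input distribution (§5).

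The closest lower bounds are depth separations for deterministic networks (Eldan & Shamir, 2016; Telgarsky, 2016), in particular the exponential hierarchy between all adjacent depths of Safran (2026). We borrow the strategy of eliminating one layer at a time from such hierarchies (Håstad, 1986; Safran, 2026). Our problem differs in three ways. The stronger model has no extra hidden layer, only an average over masks. All of its units and inputs are subject to dropout. And the inference gap constrains probabilities rather than logits, so the weaker model may have arbitrarily large logits on a constant fraction of the inputs.

## 2 Dropout Neural Networks

This section fixes the model and the two gaps that we study.

### 2.1 Networks and Notations

Let $X\in\mathbb R^d$ be the input and $Y\in\{\pm1\}$ the label. Write $[t]_+=\max(t,0)$, $\sigma(t)=1/(1+e^{-t})$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, and $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$.

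A dropout network with $L$ hidden layers and parameter $\theta$ computes $\mathbf h^{(0)}=x$ and

$$
\mathbf h^{(l)}=\big[W_l(\mathbf h^{(l-1)}\odot\gamma^{(l)})+b_l\big]_+\quad(l\in[L]),\qquad
z(x,s;\theta)=w^\top(\mathbf h^{(L)}\odot\gamma^{(L+1)})+b .
$$

Here $s=(\gamma^{(1)},\dots,\gamma^{(L+1)})$ is a realization of the dropout variable $S$. Its entries are independent Bernoulli variables with keep probability $q\in(0,1)$. The sub-network $s$ predicts $p(y|x,s;\theta)=\sigma(y\,z(x,s;\theta))$.

The *size* of a network is its number of hidden units. A *deterministic network* is a function $z(x)$ of the same form without masks. Weights are arbitrary real numbers throughout. Our lower bounds remain valid if arbitrary skip connections are allowed, and our constructions use none.

### 2.2 Inference Gap and Likelihood Gap

The ensemble, or latent variable model, predicts $p(y|x;\theta)=\mathrm E_S[p(y|x,S;\theta)]$. Standard inference uses the deterministic network $\bar z(x;\theta)=z(x,\mathrm E[S];\theta)$ instead. The negative log-likelihood and the squared inference gap are

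$$
\mathcal L(\theta)=\mathrm E\big[-\log p(Y|X;\theta)\big],\qquad
V(\theta)=\mathrm E\big[\big(p(1|X;\theta)-\sigma(\bar z(X;\theta))\big)^2\big].
$$

The *likelihood gap* of a set $\Theta$ of networks is

$$
\Delta_l(\Theta,\delta)=\inf_{\theta\in\Theta,\;V(\theta)\le\delta}\mathcal L(\theta)-\inf_{\theta\in\Theta}\mathcal L(\theta).
$$

These are the population versions of the quantities of Ma et al. (2017), whose $V$ sums over both classes and so is twice ours. The zero network has $V=0$ and $\mathcal L=\log2$. Hence, whenever $\Theta$ contains it,

$$
\Delta_l(\Theta,\delta)\le\log 2-H(Y|X), \tag{1}
$$

where $H(Y|X)$ is the conditional entropy of the label.

## 3 Encoded Inputs

In this section we hide a string $u\in\{\pm1\}^m$ inside a real vector by composing $L$ random affine maps. Each map takes one hidden layer to undo.

Fix $L\ge1$ and $q\in(0,1)$. Let $n\ge4$, let $m\le n$ be odd, and let $k\ge1$ be an integer. We call $(n,m,k)$ *admissible* if $k\le\log n$, or if $L=1$ and $k\le n$. Put

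$$
d_l=mn(kn)^{l-1},\qquad \mu=\frac{n^{-k}}{32k\,2^k d_L},\qquad r=\lceil C_0\log n\rceil ,
$$

where the constant $C_0=C_0(L,q)$ is fixed in Appendix A.2. All random choices below are independent.

**Definition 1 (Hiding Map).** The map $T_1:\mathbb R^m\to\mathbb R^{d_1}$ has output coordinates $(i,j)\in[m]\times[n]$. For each $i$, draw $J_i$ uniformly from $[n]$. The *active* coordinate $(i,J_i)$ of $T_1(u)$ equals $\mu u_i$. Every other coordinate is a constant drawn uniformly from $[-1,0]$.

**Definition 2 (Sharing Map).** For $2\le l\le L$, the map $T_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ has output coordinates $(e,i,j)\in[d_{l-1}]\times[k]\times[n]$. Draw $J_{e,i}$ uniformly from $[n]$, and for $i<k$ draw $\zeta_{e,i}$ uniformly from $[-\frac1{8k},\frac1{8k}]$. The *active* coordinate $(e,i,J_{e,i})$ of $T_l(v)$ equals

$$
\tfrac12+\zeta_{e,i}\quad\text{if } i<k,\qquad\qquad \tfrac12-\sum_{i'<k}\zeta_{e,i'}+\mu v_e\quad\text{if } i=k .
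$$

Every other coordinate is a constant drawn uniformly from $[-1,0]$.

**Definition 3 (Encoder).** Let $v=T_L\circ\cdots\circ T_1(u)$. The vector $T(u)\in[1,3]^{r(d_L+1)}$ consists of $r$ copies of $v+2\cdot\mathbf 1$, followed by $r$ ones. We call $x$ an *encoding* of $u$ if $x=T(u)$ for some realization of $T$.

Each $T_l$ maps vectors with entries in $[-1,1]$ to such vectors. On these vectors, the active coordinates of a sharing map lie in $[1/4,3/4]$. Consequently

$$
\sum_{j}[T_1(u)_{i,j}]_+=\mu\,\frac{1+u_i}2,\qquad \sum_{i,j}[T_l(v)_{e,i,j}]_+=\frac k2+\mu v_e . \tag{2}
$$

Thus $u$ is a function of its encoding, and $L$ hidden layers recover it. The first theorem says that $L$ hidden layers can do little more.

**Theorem 1.** *Let $(n,m,k)$ be admissible, and let $z$ be a deterministic network with $L$ hidden layers and size $N$. With probability at least $1-2Nn^{-k}$ over $T$, the function $u\mapsto z(T(u))$ agrees on $\{\pm1\}^m$ with a real polynomial of degree at most $k$.*

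The agreement in Theorem 1 (proof in Appendix A.1) is exact, which is why we need no bound on the weights.

For a dropout network even decoding is not immediate. Inverting (2) multiplies errors by $1/\mu$, which is superpolynomial for growing $k$. Averaging polynomially many copies of each unit is therefore not accurate enough. We use redundancy in the spirit of von Neumann (1956), but *select* the first surviving copy of each value, which makes the arithmetic exact.

**Theorem 2.** *There is a constant $C=C(L,q)$ with the following property. Let $(n,m,k)$ be admissible. Let $\rho$ be any distribution on pairs $(\alpha,\beta)$, where $\alpha\in\{\pm1\}$ and $\beta$ is an even integer with $|\beta|<m$. Then some dropout network with $L$ hidden layers and size at most $n^C$ satisfies*

$$
\Big|\,p(1|x;\theta)-\Pr_{(\alpha,\beta)\sim\rho}\Big[\alpha\Big(\sum_iu_i-\beta\Big)>0\Big]\Big|\le n^{-2}
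$$

*for every $u\in\{\pm1\}^m$ and every encoding $x$ of $u$. The input dimension is also at most $n^C$.*

By Theorem 2 (proof in Appendix A.2), an ensemble can output any mixture of thresholds of $\sum_i u_i$. By Theorem 1, a single network outputs the sigmoid of a low-degree polynomial. It remains to separate these two families.

## 4 Hardness of Expectation-Linearization

We first prove an inequality for low-degree polynomials. We then derive the lower bound on the likelihood gap, and finally turn to classification error.

### 4.1 A Bound for Low-Degree Polynomials

Let $\mathrm{Maj}(u)=\operatorname{sign}(\sum_iu_i)$. Its Fourier coefficients are $\widehat{\mathrm{Maj}}(A)=\mathrm E_u[\mathrm{Maj}(u)\prod_{i\in A}u_i]$ for uniform $u$, and their squares sum to one.

A linear polynomial already has the sign of $\mathrm{Maj}$. Fitting noisy labels takes more, because the logit must distinguish the two classes while staying moderate in size. We measure this with the squared chordal distance

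$$
\chi(a,b)=\frac{(a-b)^2}{(1+a^2)(1+b^2)}\in[0,1].
$$

It is small when $a$ and $b$ are close, and also when both are large in absolute value.

**Definition 4 (Boundary Pair).** Draw $U$ uniformly from $\{\pm1\}^m$. Independently draw $A\subseteq[m]$ with probability $\widehat{\mathrm{Maj}}(A)^2$, and let $U'$ be $U$ with the coordinates in $A$ flipped. Condition on $\mathrm{Maj}(U)\ne\mathrm{Maj}(U')$, and name the two strings $U^+$ and $U^-$ so that $\mathrm{Maj}(U^\pm)=\pm1$.

**Theorem 3.** *For odd $m\ge3$ and every real polynomial $Q$ of degree at most $k$,*

$$
\mathrm E\big[\chi\big(Q(U^+),Q(U^-)\big)\big]\le\frac{4000\,k}{\log m}.
$$

Theorem 3 (proof in Appendix B.1) assumes nothing about the magnitude of $Q$. The idea of using commutators with projections onto low-degree polynomials comes from the proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026). Grebennikov (2026) proved a closely related bound on the total influence of rational functions. We need an estimate of this kind summed over all Hamming distances, which is where the factor $\log m$ arises.

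### 4.2 A Lower Bound on the Likelihood Gap

**Definition 5 (Noisy Class).** Given an input distribution, a classifier $f$, and $0<\eta\le\eta'<1/2$, the class $\mathcal C(f,\eta,\eta')$ consists of all conditional distributions with

$$
\eta\le\Pr[Y\ne f(X)\mid X]\le\eta'\quad\text{almost surely}.
$$

Within these limits the noise rate may depend on the input in any way. Our main result is the following.

**Theorem 4.** *Let $0<\eta\le\eta'<1/2$ and $\varepsilon>0$. There are constants $\delta,c>0$, depending only on $\eta,\eta',\varepsilon$, for which the following holds. For every $L\ge1$, every $q\in(0,1)$, and all sufficiently large odd $n$, there are an input distribution on $[1,3]^d$ with $d\le n^{C}$, where $C=C(L,q)$, and a balanced classifier $f$, such that for **every** conditional distribution in $\mathcal C(f,\eta,\eta')$:*

1. *Some dropout network with $L$ hidden layers and size at most $n^C$ has $\mathcal L(\theta)\le H(\eta')+\varepsilon$.*
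2. *Every dropout network with $L$ hidden layers, size at most $n^{c\log n}$, and $V(\theta)\le\delta$ has*
$$\mathcal L(\theta)\ge(1-\eta'+\eta)\log2-\varepsilon .$$
3. *Every deterministic network $z$ with $L$ hidden layers and size at most $n^{c\log n}$ has*
$$\mathrm E[-\log\sigma(Yz(X))]\ge(1-\eta'+\eta)\log2-\varepsilon .$$

The input in Theorem 4 (proof in Appendix B.2) is explicit. It is $T(U^+)$ or $T(U^-)$ with equal probability, and $f$ is the majority of the encoded string.

Let $\Theta$ be the fully connected architecture with $L$ hidden layers of any width between $n^C$ and $n^{c\log n}/L$. Parts 1 and 2 give

$$
\Delta_l(\Theta,\delta)\ \ge\ (1-\eta'+\eta)\log2-H(\eta')-2\varepsilon \tag{3}
$$

throughout the class. For small $\eta'$ and $\varepsilon$ the right-hand side is close to $\log 2$, which answers the question of Ma et al. (2017). For uniform noise $\eta=\eta'$ of any rate, (3) matches the upper bound (1) to within $2\varepsilon$. The tolerance $\delta$ does not shrink with the dimension, the size or the depth. Appendix B.2 also proves (3) for the empirical likelihood gap in the large-sample limit.

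The theorem has three further consequences. First, the hard class can be taken arbitrarily close to deterministic. Near-determinism alone therefore does not make a distribution easy; the upper bound of Ma et al. for that case also depends on weight and activation norms.

Second, part 3 does not require the single network to share weights with the ensemble. It thus also applies to dropout distillation (Bulò et al., 2016) with a student of the same depth.

Third, each sub-network is deterministic. The standard dropout objective $\mathrm E[-\log p(Y|X,S;\theta)]$ therefore obeys the bound in part 3 for every $\theta\in\Theta$. This objective is an upper bound on $\mathcal L$ by Jensen's inequality, and we see that the two minima can differ by almost $\log2$. In particular, the ensemble in part 1 is good for the latent variable likelihood, which is the criterion in the open problem. We do not claim that standard dropout training finds it.

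### 4.3 On the Classification Accuracy of Single Networks

In Theorem 4 a single network can still compute the sign $f$, and what it loses is calibration. With a different distribution on $u$, it loses the sign as well.

**Theorem 5.** *Let $(n,m,k)$ be admissible. Let $U$ be uniform on $\{\pm1\}^m$, $X=T(U)$ and $Y=\prod_iU_i$. Some dropout network with $L$ hidden layers and size at most $n^C$ satisfies $p(Y|X;\theta)\ge\frac12+\frac1{4m}$ almost surely. Every deterministic network with $L$ hidden layers and size $N$ has classification error at least*

$$
\frac12-\frac k{\sqrt m}-2Nn^{-k}.
$$

The ensemble in Theorem 5 (proof in Appendix B.3) never errs. By Hoeffding's inequality, Monte Carlo dropout with $M$ samples errs with probability at most $e^{-M/(8m^2)}$.

Take $k=\lfloor\log n\rfloor$ and $m$ of order $\log^3n$. Then $\log^7n$ samples give error $o(1)$, while every single network of the same depth and size up to $n^{(\log n)/2}$ has error at least $\frac12-o(1)$. For $L=1$ we may take $m=n$ odd and $k=\lfloor n^{1/3}\rfloor$. The lower bound then holds up to size $2^{n^{1/3}}$, and polynomially many samples suffice for the ensemble.

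## 5 Expectation-Linearization with Two More Layers

The results above hold the depth fixed. In this section we show that such a restriction is necessary.

**Theorem 6.** *Let $(X,Y)$ have any distribution with $X$ bounded. Let $\theta$ be a dropout network with $L\ge1$ hidden layers and size $N$, and let $\delta\in(0,1)$. There is a dropout network $\theta'$ with the same keep probability, $L+2$ hidden layers and size $O(N/\delta+q^{-2}\delta^{-3})$ such that*

$$
V(\theta')\le\delta\qquad\text{and}\qquad\mathcal L(\theta')\le\mathcal L(\theta)+\delta .
$$

The implied constant in Theorem 6 (proof in Appendix C) is absolute. The construction detects whether the masks are random or have been replaced by their means. In the first case it runs the original network, and in the second it evaluates a fixed sample of sub-networks.

For a small constant $\delta$, closing the inference gap without losing likelihood can thus require size $N^{\Omega(\log N)}$ at the same depth, and requires only size $O(N)$ with two more layers.

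## 6 Conclusions

We have shown that at every depth there are classes of distributions on which expectation-linearization loses essentially all the information in the input, unless the network grows superpolynomially. The average over dropout masks can therefore compute things that no comparable single network of the same depth can, in both likelihood and classification error. Two extra layers are enough to absorb it.

Our lower bounds are asymptotic, and their constants are large. The hard inputs also rely on fine scales: in Theorem 4, both $1/\mu$ and the largest weights of the ensemble are $n^{\Theta(\log n)}$. Superpolynomial depth separations for well-conditioned targets face barriers from circuit complexity (Vardi & Shamir, 2020), and we expect similar obstacles here. It remains open whether the size bound in Theorem 4 can be made exponential, and whether one extra layer always suffices in Theorem 6.

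## References

- J. Andreas, M. Rabinovich, D. Klein, and M. I. Jordan. On the accuracy of self-normalized log-linear models. *NIPS*, 2015.
- M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14(2), 1994.
- P. Baldi and P. Sadowski. The dropout learning algorithm. *Artificial Intelligence*, 210, 2014.
- S. Rota Bulò, L. Porzi, and P. Kontschieder. Dropout distillation. *ICML*, 2016.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- A. Foong, D. Burt, Y. Li, and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.
- A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026.
- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
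- G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.
- X. Liang et al. R-Drop: Regularized dropout for neural networks. *NeurIPS*, 2021.
- X. Ma, Y. Gao, Z. Hu, Y. Yu, Y. Deng, and E. Hovy. Dropout with expectation-linear regularization. *ICLR*, 2017. arXiv:1609.08017.
- O. Manita, M. Peletier, J. Portegies, J. Sanders, and A. Senen-Cerda. Universal approximation in dropout neural networks. *JMLR*, 23, 2022.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.
- I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
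- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. *JMLR*, 15, 2014.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.
- D. Warde-Farley, I. Goodfellow, A. Courville, and Y. Bengio. An empirical analysis of dropout in piecewise linear networks. *ICLR*, 2014.
- J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.
- K. Żołna, D. Arpit, D. Suhubdy, and Y. Bengio. Fraternal dropout. *ICLR*, 2018.

# Appendix

## A Encoded Inputs

### A.1 Proof of Theorem 1

We first show that a sharing map makes a unit affine.

**Lemma 7.** *Let $l\ge2$ and fix $w,b$. With probability at least $1-2n^{-k}$ over $T_l$, the function $v\mapsto[w^\top T_l(v)+b]_+$ is affine on $[-1,1]^{d_{l-1}}$.*

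*Proof.* The case $w=0$ is trivial, so rescale to $\|w\|_\infty=1$. Fix an index $e$ such that $|w_{e,i,j}|=1$ for some $i,j$. Put $A=w^\top T_l(0)+b$. On the cube, the pre-activation differs from $A$ by at most $d_{l-1}\mu$. It therefore has constant sign if $|A|>d_{l-1}\mu$.

Condition on all the indices $J$. Then $A$ is an affine function of independent uniform variables, each on an interval of length at least $1/(4k)$. The variables belonging to $e$ have coefficients

$$
w_{e,i,j}\quad(j\ne J_{e,i}),\qquad\qquad w_{e,i,J_{e,i}}-w_{e,k,J_{e,k}}\quad(i<k).
$$

Suppose all of these are below $1/4$ in absolute value. Then the weight of absolute value one sits on an active coordinate, and any two active weights of $e$ differ by less than $1/2$. So the active coordinates of $e$ are exactly those with $|w_{e,i,j}|>1/2$. This determines $(J_{e,1},\dots,J_{e,k})$ from $w$, and hence has probability at most $n^{-k}$.

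Otherwise some coefficient is at least $1/4$ in absolute value, and $A$ has conditional density at most $16k$. Then $|A|\le d_{l-1}\mu$ has conditional probability at most $32kd_{l-1}\mu\le n^{-k}$. ∎

Next, the hiding map makes a unit a low-degree polynomial.

**Lemma 8.** *Fix $w,b$. With probability at least $1-2n^{-k}$ over $T_1$, the function $u\mapsto[w^\top T_1(u)+b]_+$ has degree at most $k$ on $\{\pm1\}^m$.*

*Proof.* Order the $mn$ coordinates by decreasing $|w_{i,j}|$, breaking ties in a fixed way. The first $k$ are all active with probability at most $n^{-k}$.

Condition on indices $J$ for which this does not happen. Let $w^*$ be the weight of the first inactive coordinate. Let $I$ be the set of $i$ whose active coordinate precedes it, so that $|I|\le k-1$. With $A=w^\top T_1(0)+b$, the pre-activation is

$$
\Big(A+\mu\sum_{i\in I}w_{i,J_i}u_i\Big)+\mu\sum_{i\notin I}w_{i,J_i}u_i .
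$$

The last term is at most $m\mu|w^*|$ in absolute value. If $w^*=0$, the unit depends only on $u_I$ and we are done.

Otherwise $A$ has conditional density at most $1/|w^*|$. Take a union bound over the at most $2^{k-1}$ values of $u_I$. Except with probability $2^km\mu\le n^{-k}$, the bracket exceeds $m\mu|w^*|$ in absolute value for all of them. The sign of the pre-activation then depends only on $u_I$. So the unit is the product of a function of $u_I$ and an affine function, and has degree at most $|I|+1\le k$. ∎

**Proof of Theorem 1.** The final step of Definition 3 is a fixed affine map, which we absorb into the network. Draw $T_L,T_{L-1},\dots,T_1$ in this order.

Suppose that before $T_l$ is drawn we have a network with $l\ge2$ hidden layers on $[-1,1]^{d_l}$, whose weights depend only on the maps already drawn. Apply Lemma 7 to each unit in its first layer. If all of them become affine, substitute these affine functions into the later layers. This gives a network with $l-1$ hidden layers on $[-1,1]^{d_{l-1}}$.

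When one hidden layer remains, the output is a linear combination of its units plus an affine function. Lemma 8 applies to each of these units. Over the whole process each of the $N$ units is examined once, and fails with probability at most $2n^{-k}$. Skip connections affect none of these steps. ∎

### A.2 Proof of Theorem 2

Note that $d_l\le n^{2L}$ for $l\le L$. Choose $C_0=C_0(L,q)$ so that for all $n\ge4$,

$$
rq\ge2\log n,\qquad Ln^{2L}e^{-rq/8}\le\frac1{4n^2},\qquad 2n\max(q,1-q)^r\le\frac1{4n^2}. \tag{4}
$$

Fix an encoding $x=T(u)$ and write $v^{(l)}=T_l\circ\cdots\circ T_1(u)$. The weights below depend on neither $u$ nor $T$. We refer to the input as layer $0$.

**Step 1: the invariant.** We arrange that, unless a failure has occurred earlier, layer $l\in\{0,\dots,L-1\}$ *presents* every coordinate $v_e$ of $v^{(L-l)}$. This means two things.

- We have $v_e=(a_1+\dots+a_\kappa-a_0)/\tau$ for fixed constants $\kappa\le\log n$, $a_0$ and $\tau>0$, and for values $a_1,\dots,a_\kappa\ge\tau$.
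- There are fixed linear functionals $t_{i,c}$ of the masked layer, for $i\in[\kappa]$ and $c\in[r]$, with $t_{i,c}=a_iB_{i,c}$. Given the masks of earlier layers, the $B_{i,c}$ are independent Bernoulli$(q)$ variables.

The input presents $v^{(L)}$ with $\kappa=1$, $a_1=v_e+2$, $a_0=2$ and $\tau=1$.

**Step 2: exact selection.** Consider the tuples $\mathbf c=(c_1,\dots,c_\kappa)$ of positive integers with sum at most $r$. There are $\binom r\kappa\le2^r$ of them. For each, define the following affine function of the masked layer:

$$
g_{e,\mathbf c}=\frac1\tau\Big(\sum_it_{i,c_i}-a_0-\sum_i\sum_{c<c_i}t_{i,c}\Big).
$$

If every $c_i$ is the first index with $B_{i,c_i}=1$, then $g_{e,\mathbf c}=v_e$. For any other tuple, some $a_i$ is missing from the first sum or is subtracted in the last, so $g_{e,\mathbf c}\le v_e-1\le0$.

Say that coordinate $e$ *fails* if the tuple of first survivors does not exist or has sum above $r$. This is the event that a sum of $\kappa$ independent geometric variables exceeds $r$. By the Chernoff bound and $rq\ge2\kappa$, its probability is $\Pr[\mathrm{Bin}(r,q)<\kappa]\le e^{-rq/8}$. If $e$ does not fail, one of the numbers $[g_{e,\mathbf c}]_+$ equals $[v_e]_+$ and all the others vanish.

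**Step 3: intermediate layers.** If $l+1<L$, let layer $l+1$ contain $r$ copies of each unit $[g_{e,\mathbf c}]_+$. Here $v^{(L-l)}$ is the output of a sharing map, so its coordinates are triples $e=(e',i,j)$.

To present coordinate $e'$ of $v^{(L-l-1)}$, let the new functional $t_{i,c}$ be the sum, over all $j$ and $\mathbf c$, of the masked $c$-th copy of $[g_{(e',i,j),\mathbf c}]_+$. In the absence of failures, exactly one unit in this sum is nonzero before masking. Earlier masks determine which one, and its value is the active coordinate $a_i\ge1/4$. Different functionals use disjoint sets of units. By (2), the invariant holds with $\kappa=k$, $a_0=k/2$ and $\tau=\mu$. This step occurs only for $L\ge2$, where admissibility gives $k\le\log n$.

By (4), the probability of a failure anywhere is at most $1/(4n^2)$.

**Step 4: sampling a threshold.** Give layer $L-1$ an additional $r$ units of constant value one. For $L=1$ these are the last $r$ inputs. Let $\Omega\in\{0,1\}^r$ be their mask.

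Partition $[0,1)$ into intervals whose lengths are the probabilities of the values $\omega$ of $\Omega$. Partition it a second time according to $\rho$, which has at most $2m$ atoms. Let $(\alpha(\omega),\beta(\omega))$ be the pair whose interval contains the left endpoint of the interval of $\omega$. At most $2m$ intervals of the first partition are split by the second. By (4), the law of $(\alpha(\Omega),\beta(\Omega))$ is therefore within total variation distance $1/(4n^2)$ of $\rho$.

**Step 5: the last layer.** For fixed $\omega$, the Hamming distance $D_\omega$ between $\Omega$ and $\omega$ is an affine function of the masked layer $L-1$. Put $R=\lceil128n^4/q\rceil$ and $K=2\log(4n^2)$. For each $\omega$, layer $L$ contains $R$ copies of each of the following units:

- $[g_{e,\mathbf c}-D_\omega]_+$, for every coordinate $e$ of $v^{(1)}$ and every $\mathbf c$, with output weight $2K\alpha(\omega)/(\mu qR)$;
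- $[1-D_\omega]_+$, with output weight $-K\alpha(\omega)(m+\beta(\omega))/(qR)$.

The output bias is zero.

Condition on all masks before layer $L$, and assume no failure. Since $g_{e,\mathbf c}\le1$, only units with $\omega=\Omega$ can be nonzero. These are $R$ units of value $\mu$ for each $i$ with $u_i=1$, and $R$ units of value one. Over the final mask, $z/(K\alpha(\Omega))$ therefore has mean

$$
2\,\#\{i:u_i=1\}-m-\beta(\Omega)=\sum_iu_i-\beta(\Omega)
$$

and variance at most $(4m+4m^2)/(qR)\le 8n^2/(qR)$.

The mean is an odd integer. By Chebyshev's inequality, the deviation from it is below $1/2$ except with probability $1/(4n^2)$. In that case $\sigma(z)$ is within $e^{-K/2}=1/(4n^2)$ of the indicator of $\alpha(\Omega)(\sum_iu_i-\beta(\Omega))>0$.

The four error terms sum to $n^{-2}$. The size is at most $Ld_L2^rr+r+2^r(d_12^r+1)R$, and the input dimension is $r(d_L+1)$. Both are at most $n^C$ for a suitable $C=C(L,q)$. ∎

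## B Hardness of Expectation-Linearization

Write $m=2t+1$. Let $\mathcal P_e$ be the space of polynomials of degree at most $e$ on $\{\pm1\}^m$, with $\mathcal P_e=\{0\}$ for $e<0$. Every binomial coefficient $\binom mj$ is at most $2^m/\sqrt m$, so

$$
\dim\mathcal P_t=2^{m-1},\qquad \dim\mathcal P_t-\dim\mathcal P_{t-k}\le k\,2^m/\sqrt m . \tag{5}
$$

### B.1 Proof of Theorem 3

In the next two lemmas, $(U,U')$ is the pair of Definition 4 *before* conditioning.

**Lemma 9.** *If $Q$ is real and has degree at most $k$, then $\mathrm E[\chi(Q(U),Q(U'))]\le8k/\sqrt m$.*

*Proof.* We work with complex matrices indexed by $\{\pm1\}^m$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_t$. The matrix $M=2\Pi-I$ is orthogonal, and multiplies the monomial indexed by $B\subseteq[m]$ by $\operatorname{sign}(m-2|B|)$. If $u$ and $u'$ differ exactly on $A$, then

$$
M_{u,u'}=2^{-m}\sum_{B\subseteq[m]}\operatorname{sign}(m-2|B|)\,(-1)^{|A\cap B|}=\widehat{\mathrm{Maj}}(A).
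$$

The second equality identifies $B$ with the string that is $-1$ exactly on $B$. Hence $(U,U')=(u,u')$ with probability $2^{-m}M_{u,u'}^2$.

Let $D$ be the diagonal matrix with entries $Q(u)$. It maps $\mathcal P_{t-k}$ into $\mathcal P_t$. By (5), the matrix $(I-\Pi)D\Pi$ has rank at most $k2^m/\sqrt m$. The commutator $D\Pi-\Pi D$ is this matrix minus its adjoint. Thus $DM-MD$ has rank at most $2k2^m/\sqrt m$.

Put $G=(D-\mathrm iI)^{-1}$, where $\mathrm i^2=-1$. Since $Q$ is real, $\|G\|_{\mathsf{op}}\le1$. The matrix

$$
GM-MG=-G(DM-MD)G
$$

has operator norm at most $2$ and rank at most $2k2^m/\sqrt m$. Its squared Frobenius norm is therefore at most $8k2^m/\sqrt m$. Computed entry by entry, the same quantity is

$$
\sum_{u,u'}M_{u,u'}^2\Big|\frac1{Q(u)-\mathrm i}-\frac1{Q(u')-\mathrm i}\Big|^2=\sum_{u,u'}M_{u,u'}^2\,\chi(Q(u),Q(u')).
$$

Dividing by $2^m$ proves the lemma. ∎

**Lemma 10.** $\Pr[\mathrm{Maj}(U)\ne\mathrm{Maj}(U')]\ge\log m/(500\sqrt m)$.

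*Proof.* Let $b_a=4^{-a}\binom{2a}a$, which satisfies $b_a\ge(4a+2)^{-1/2}$. For $|A|=j=2a+1$, the Fourier coefficients of majority are given by (O'Donnell, 2014, Theorem 5.19)

$$
|\widehat{\mathrm{Maj}}(A)|=b_t\binom ta\Big/\binom{2t}{2a}.
$$

We have $\binom mj=\frac mj\binom{2t}{2a}$ and $\binom ta^2/\binom{2t}{2a}=b_ab_{t-a}/b_t$. Hence, for odd $j\le m$,

$$
\Pr[|A|=j]=\frac mj\,b_a\,b_{t-a}\,b_t\ge(2j)^{-3/2}.
$$

Fix $A$ of odd size $j$, and put $\Sigma=\sum_{i\in A}U_i$ and $\Sigma'=\sum_{i\notin A}U_i$. These are independent, and the majority changes exactly when $|\Sigma|>|\Sigma'|$. Since $\mathrm E\Sigma^4\le3j^2$, the Paley–Zygmund inequality gives $\Pr[|\Sigma|\ge\sqrt j/2]\ge3/16$.

The law of $\Sigma'$ is symmetric and unimodal on the even integers. By Chebyshev's inequality, the at most $3\sqrt m$ even integers of absolute value below $2\sqrt m$ carry mass at least $3/4$. Those of absolute value below $\sqrt j/2$ are the most likely among them, and number at least $\max(1,\sqrt j/2-1)\ge\sqrt j/4$. So $\Pr[|\Sigma'|<\sqrt j/2]\ge\frac1{16}\sqrt{j/m}$.

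The required probability is therefore at least

$$
\sum_{j\le m,\ j\text{ odd}}(2j)^{-3/2}\cdot\frac3{256}\sqrt{\frac jm}\ \ge\ \frac3{512\sqrt{2m}}\cdot\frac{\log m}2\ \ge\ \frac{\log m}{500\sqrt m}.\qquad∎
$$

**Proof of Theorem 3.** The function $\chi$ is symmetric and nonnegative. The conditional expectation is thus at most the bound of Lemma 9 divided by the bound of Lemma 10. ∎

### B.2 Proof of Theorem 4

We first replace the ensemble by a bounded loss on the weight-scaled network. For $\lambda>0$ and $a\in[0,1]$, define

$$
\ell_\lambda(a)=\min_{\pi\in(0,1]}\big\{-\log\pi+\lambda(\pi-a)^2\big\}.
$$

This function is $2\lambda$-Lipschitz and takes values in $[0,\lambda]$. As $\lambda\to\infty$, it increases to $-\log a\in[0,\infty]$.

Take $\pi=p(y|x;\theta)$ in the minimum. The squared difference between the two predictions is the same for both labels, so for all $x,y,\theta$,

$$
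-\log p(y|x;\theta)+\lambda\big(p(1|x;\theta)-\sigma(\bar z(x;\theta))\big)^2\ \ge\ \ell_\lambda\big(\sigma(y\bar z(x;\theta))\big). \tag{6}
$$

Put $\Phi_*=(1-\eta'+\eta)\log2$ and

$$
\Phi_\lambda(a,a')=\frac{1-\eta'}2\big(\ell_\lambda(a)+\ell_\lambda(1-a')\big)+\frac\eta2\big(\ell_\lambda(1-a)+\ell_\lambda(a')\big).
$$

**Lemma 11.** *There are $\lambda,\Lambda>0$, depending only on $\eta,\eta',\varepsilon$, such that for all real $z,z'$,*

$$
\Phi_\lambda(\sigma(z),\sigma(z'))\ \ge\ \Phi_*-\varepsilon/4-\Lambda\,\chi(z,z').
$$

*Proof.* Let $\mathcal B$ be the union of the boundary and the diagonal of $[0,1]^2$. On the boundary, $\Phi_\lambda\to\infty$ pointwise as $\lambda\to\infty$, because $\eta>0$ and $\eta'<1$. On the diagonal,

$$
\Phi_\lambda(a,a)\to-\tfrac12(1-\eta'+\eta)\log\big(a(1-a)\big)\ge\Phi_* .
$$

The relatively open sets $\{\Phi_\lambda>\Phi_*-\varepsilon/4\}$ increase with $\lambda$ and cover the compact set $\mathcal B$. So one of them contains $\mathcal B$. Fix that $\lambda$.

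The complement $\mathcal K$ of this set in $[0,1]^2$ is compact and disjoint from $\mathcal B$. On $\mathcal K$, the function $\chi(\sigma^{-1}(a),\sigma^{-1}(a'))$ is continuous and positive, hence at least $1/\Lambda$ for some $\Lambda>0$. The claim holds off $\mathcal K$ by definition. It holds on $\mathcal K$ because $\Phi_\lambda\ge0$ and $\Phi_*<1$. ∎

**Proof of Theorem 4.** With $\lambda,\Lambda$ from Lemma 11, set

$$
\delta=\frac\varepsilon{4\lambda},\qquad c=\min\Big\{\frac12,\frac{\varepsilon}{32000\Lambda}\Big\},\qquad m=n,\qquad k=\lfloor2c\log n\rfloor .
$$

The triple $(n,m,k)$ is admissible for large odd $n$. Draw the encoder $T$ and the boundary pair independently, and let $X$ be $T(U^+)$ or $T(U^-)$ according to a fair coin. Let $f(x)$ be the majority of the string encoded by $x$, which is well defined by (2). Fix any member of $\mathcal C(f,\eta,\eta')$.

*Part 1.* Apply Theorem 2 with $\rho(1,0)=1-\eta'$ and $\rho(-1,0)=\eta'$. Then $|p(f(x)|x;\theta)-(1-\eta')|\le n^{-2}$ for every encoding $x$. At an input with noise rate $e\le\eta'<1/2$, the expected loss is

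$$
-(1-e)\log(1-\eta')-e\log\eta'+o(1)\le H(\eta')+o(1),
$$

uniformly in $x$ as $n\to\infty$.

*Parts 2 and 3.* Let $z$ be any deterministic network with $L$ hidden layers and size at most $n^{c\log n}$, and put $z^\pm=z(T(U^\pm))$. Given $X$, the label equals $f(X)$ with probability at least $1-\eta'$, and $-f(X)$ with probability at least $\eta$. Since $\ell_\lambda\ge0$, Lemma 11 gives

$$
\mathrm E\big[\ell_\lambda(\sigma(Yz(X)))\big]\ge\mathrm E\big[\Phi_\lambda(\sigma(z^+),\sigma(z^-))\big]\ge\Phi_*-\varepsilon/4-\Lambda\,\mathrm E[\chi(z^+,z^-)].
$$

Condition on $T$. On the event of Theorem 1 we apply Theorem 3, and off it we use $\chi\le1$. For large $n$ this yields

$$
\mathrm E[\chi(z^+,z^-)]\le\frac{4000k}{\log n}+2n^{c\log n-k}\le\frac{\varepsilon}{4\Lambda}+2n^{1-c\log n}\le\frac\varepsilon{2\Lambda}.
$$

Therefore

$$
\mathrm E\big[\ell_\lambda(\sigma(Yz(X)))\big]\ge\Phi_*-3\varepsilon/4 . \tag{7}
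$$

Part 3 follows because $-\log a\ge\ell_\lambda(a)$. For part 2, apply (7) to $z=\bar z(\cdot;\theta)$ and take expectations in (6):

$$
\mathcal L(\theta)+\lambda V(\theta)\ge\Phi_*-3\varepsilon/4 .
$$

If $V(\theta)\le\delta$, this gives $\mathcal L(\theta)\ge\Phi_*-\varepsilon$. ∎

**The empirical likelihood gap.** Fix $n$ and an architecture $\Theta$ as in (3), and replace $\mathcal L$ and $V$ by averages over an i.i.d. sample. A fixed ReLU architecture has finite pseudo-dimension, and a bounded class of finite pseudo-dimension composed with a Lipschitz loss obeys the uniform strong law of large numbers (Anthony & Bartlett, 1999). So the sample averages of $\ell_\lambda(\sigma(y\bar z(x;\theta)))$ converge uniformly over $\Theta$, almost surely.

By (6) and (7), the constrained empirical infimum has lower limit at least $\Phi_*-\varepsilon$. By part 1 and the ordinary strong law, the unconstrained infimum has upper limit at most $H(\eta')+\varepsilon$. Thus (3) holds almost surely for the lower limit of the empirical likelihood gap.

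### B.3 Proof of Theorem 5

For $j\in[m]$, let $\alpha_j=(-1)^{j-1}$ and $\beta_j=m+1-2j$. If $u$ has $h$ negative entries, then $\sum_iu_i>\beta_j$ exactly when $j>h$. It follows that

$$
\sum_{j=1}^m\alpha_j\operatorname{sign}\Big(\sum_iu_i-\beta_j\Big)=(-1)^h=\prod_iu_i .
$$

Indeed, the sum is $1$ at $h=0$ because $m$ is odd, and it changes by $2(-1)^h$ in passing from $h-1$ to $h$. The uniform mixture of these $m$ thresholds therefore gives the correct label probability $\frac12+\frac1{2m}$. Theorem 2 and $n^{-2}\le1/(4m)$ prove the first claim.

For the second claim, by Theorem 1 it suffices to show that the sign of a polynomial $Q$ of degree at most $k$ differs from parity on at least a fraction $\frac12-k/\sqrt m$ of the cube. We recall the argument of Aspnes et al. (1994).

Suppose that a zero logit predicts $-1$; the other convention is symmetric. After subtracting a small constant, we may assume that $Q$ never vanishes. Let $E$ be the set on which its sign is wrong. If $|E|<\dim\mathcal P_{t-k}$, some nonzero real $P\in\mathcal P_{t-k}$ vanishes on $E$. Then

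$$
\sum_uQ(u)P(u)^2\prod_iu_i>0 .
$$

But $QP^2$ has degree below $m$, so this sum is zero. Hence $|E|\ge\dim\mathcal P_{t-k}\ge2^m(\frac12-k/\sqrt m)$ by (5). ∎

## C Expectation-Linearization with Two More Layers

**Proof of Theorem 6.** Write $P(x)=p(1|x;\theta)$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $X$.

**Step 1: a deterministic approximation.** Let $M=\lceil4/\delta\rceil$. For independent masks $s_1,\dots,s_M$, the average $A(x)=\frac1M\sum_j\sigma(z(x,s_j;\theta))$ satisfies $\mathrm E\|A-P\|^2\le1/(4M)$. Fix masks for which $\|A-P\|\le\sqrt\delta/4$.

Let $K=\lceil8/\sqrt\delta\rceil$. Let $\varphi$ interpolate linearly between the points $(\sigma^{-1}(i/K),\,i/K)$ for $i\in[K-1]$, and be constant outside them. Then $|\varphi-\sigma|\le1/K$ everywhere. Let $\psi$ be the piecewise linear inverse of $\varphi$, defined on $[1/K,1-1/K]$, so that $|\sigma(\psi(a))-a|\le1/K$. Each of $\varphi$ and $\psi$ is computed by one hidden layer of at most $K$ units. Thus

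$$
F(x)=\psi\Big(\frac1M\sum_j\varphi\big(z(x,s_j;\theta)\big)\Big)
$$

is a deterministic network with $L+2$ hidden layers. It satisfies $|\sigma(F)-A|\le2/K$, and so

$$
\|\sigma(F)-P\|\le\sqrt\delta/2 . \tag{8}
$$

Put $\epsilon=\delta/16$ and $G=F-(1+\epsilon)^{-2}\bar z(\cdot;\theta)$. Carrying $\bar z$ through two more layers as $[\bar z]_+-[-\bar z]_+$, we realize $G$ with $L+2$ hidden layers and size $O(N/\delta+\delta^{-3/2})$. We realize its output bias through a constant unit in its last hidden layer.

**Step 2: the dropout network.** Let $R=\lceil4q^{-2}\epsilon^{-3}\rceil$. The network $\theta'$ has three parallel branches.

- *Ensemble branch.* Layers $1,\dots,L$ are those of $\theta$, with logit $Z$. Layer $L+1$ holds $R$ copies each of $[Z]_+$ and $[-Z]_+$. Let $Z_1$ be the difference of their masked sums, divided by $qR$. Layer $L+2$ repeats this operation on $Z_1$ to give $Z_2$. The branch contributes $(1+\epsilon)^{-2}Z_2$ to the output logit.
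- *Correction branch.* This is the network $G$ with all weights, but not the biases, divided by $q$. Its output is added to the logit.
- *Switch.* Layer $L$ holds $R$ units of constant value one, with mask entries $\gamma_j$. Layer $L+1$ holds the $R$ units $[\gamma_j-q]_+$. Their masked sum, multiplied by a constant $B$, is subtracted from every pre-activation in the last hidden layer of the correction branch.

Inputs are bounded and there are finitely many masks. We can therefore choose $B$ so large that the correction branch contributes zero whenever the masked sum is at least $1-q$. The total size is $O(N/\delta+q^{-2}\delta^{-3})$.

**Step 3: the weight-scaled mode.** When every mask entry is replaced by $q$, the switch is zero, $Z_2=\bar z(x;\theta)$, and the correction branch computes $G$. Hence $\bar z(x;\theta')=F(x)$.

**Step 4: the random mode.** Condition on the masks of the input and of the original network, which fix $Z$. We can write $Z_2=\xi_1\xi_2Z$, where each $\xi_i$ is distributed as $\mathrm{Bin}(R,q)/(qR)$. By Chebyshev's inequality, each $\xi_i$ lies in $[1-\epsilon,1+\epsilon]$ except with probability $\epsilon/4$. The switch silences the correction branch except with probability $(1-q^2)^R\le\epsilon/2$.

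So with conditional probability at least $1-\epsilon$, the output logit is $\xi Z$ for some $\xi\in[1-4\epsilon,1]$. By concavity of $\log\sigma$, for every real $a$,

$$
\sigma(\xi a)\ge\sigma(a)^\xi\,2^{-(1-\xi)}\ge(1-4\epsilon)\,\sigma(a).
$$

Taking $a=yZ$ and averaging over the masks gives, for both labels,

$$
p(y|x;\theta')\ge(1-5\epsilon)\,p(y|x;\theta).
$$

It follows that $\mathcal L(\theta')\le\mathcal L(\theta)-\log(1-5\epsilon)\le\mathcal L(\theta)+\delta$. Since the inequality holds for both labels, it also gives $|p(1|x;\theta')-P(x)|\le5\epsilon\le\sqrt\delta/2$. Together with (8) and Step 3, this yields $V(\theta')\le\delta$. ∎
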